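\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ub}{\mathbb{U}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\kd}{k_{\rm des}}
\newcommand{\hb}{h_{\rm b}}
\newcommand{\Fb}{F_{\rm b}}

\title{Sharp Margin Exponents For Smoothed Barrier Functions And Static Safety Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We quantify the cost of enforcing a safe set given by $N$ smooth constraints. The system is control affine with a compact convex input set, the data obey uniform bounds, and in a tube of depth $\varepsilon\ge r^2$ along the boundary some input increases all active constraints at rate $r$. First, the soft-min of the constraints is a Control Barrier Function (CBF) once its parameter exceeds an explicit threshold of order $r^{-2}\log N$. This needs neither compactness nor a gap between constraints, and it is sharp in the worst case. Second, we construct a safety filter whose guarantees do not depend on $N$ or on the dimension. It keeps the whole safe set invariant with Lipschitz constant $O(r^{-2})$ under measurement errors of order $r^2$, and both exponents are optimal. If initial states in the tube may be given up, it tolerates errors of order $r\sqrt{\min\{\varepsilon,r\}}$, which is $r^{3/2}$ for a deep tube. Our main lower bound shows that, in the worst case and up to a factor of order $r^{-2/d}$ in dimension $2d+1\ge9$, no static feedback that withstands some disturbance does better, even if it is discontinuous. The obstruction is topological. Controllers with memory avoid it and tolerate errors of order $\min\{\varepsilon,r\}$. Finally, we verify the margin hypothesis for tightened backup CBFs.
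\end{abstract}

\section{Introduction}

A safety filter modifies a desired input so that the state remains in a prescribed set, usually by enforcing a Control Barrier Function (CBF) inequality \cite{ames}. Realistic safe sets are intersections of many constraints. In the \emph{backup CBF} (BCBF) method \cite{gurriet,chen}, for instance, every sample of a predicted trajectory contributes one. Such sets have corners, and a popular remedy is to merge the constraints into their soft-min \cite{molnar,rabiee}. Before deployment, one would like to know whether the filter is feasible, how steep it is, and how accurately it must be told the state.

Alan and De Schutter \cite{alan} address the first question by combining the soft-min with converse safety theorems \cite{ames,mestres}. Their threshold for the smoothing parameter involves the rate $r$ at which a given controller increases the active constraints, the depth $\varepsilon$ of the tube on which it does so, and a uniform gap between active and inactive constraints. For unbounded sets they add tail conditions and obtain an extended CBF.

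The other two questions are understood mainly qualitatively. Strict boundary conditions yield Lipschitz feedbacks \cite{cls} and continuous filters \cite{cohen,ong}, although optimization-based controllers need not be Lipschitz \cite{regularity}. For a given smooth CBF, measurement errors can be handled by tightening its inequality \cite{dean}. In stabilization, robustness of static feedback to small measurement errors corresponds to the existence of a smooth control Lyapunov function \cite{ledyaev}, and a clock relaxes this requirement \cite{clocks}. To our knowledge, none of these works determines how the best attainable robustness scales with $r$. The scaling matters because enlarging a safe set typically uses up its margin.

\textbf{Contributions.} We determine the worst-case exponents for control-affine systems with compact convex input sets, uniformly bounded data, and $\varepsilon\ge r^2$.

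(i) The soft-min is a CBF, with an explicit linear class-$\mathcal K$ function, above a threshold of order $r^{-2}\log N$. No gap, compactness or tail condition is used. For deep tubes the threshold is asymptotically sharp, including its constant. The resulting filter can have Lipschitz constant of order at least $r^{-3}\log N$.

(ii) A different filter, given by one convex program, keeps the whole safe set invariant with Lipschitz constant $O(r^{-2})$ under measurement errors of order $r^2$. Both exponents are optimal already for four affine constraints in $\R^3$.

(iii) If the tube may be given up, the same filter tolerates errors of order $r\sqrt{\min\{\varepsilon,r\}}$, independently of $N$ and of the dimension. We give systems in dimension $2d+1\ge9$ on which no static feedback that withstands some disturbance improves on this by more than a factor of order $r^{-2/d}$.

For a tube of fixed depth, the best dimension-independent exponent for static feedback is therefore $3/2$. With a single constraint, or with memory, errors of order $r$ can be tolerated.

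\textbf{Organization.} Section~\ref{sec:background} fixes the setting. Section~\ref{sec:main} treats the soft-min, the new filter, and the lower bound for static feedback. Section~\ref{sec:backup} applies the results to BCBFs. The example in Section~\ref{sec:example} proves the optimality claimed in (ii), and Section~\ref{sec:conclusion} lists what remains open.

\section{Background}
\label{sec:background}

\subsection{Notation}

The Euclidean norm and its operator norm are both written $|\cdot|$, and time is denoted by $s$. For $h\in C^1$ we write $L_fh(x,u)\triangleq\nabla^\top h(x)f(x,u)$. A class-$\mathcal K$ function is continuous, strictly increasing, and zero at zero.

\subsection{Control Barrier Functions and the Soft-Min}

Consider
\begin{equation}
\label{eq:system}
\dot x=f(x,u)=f_0(x)+g(x)u,\quad x\in\R^n,~u\in\Ub,
\end{equation}
with $\Ub\subset\R^m$ compact and convex. A function $h\in C^1$ is a \emph{CBF} if, for some class-$\mathcal K$ function $\alpha$, the \emph{safety filter}
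\begin{equation}
\label{eq:qp}
\min_{u\in\Ub}|u-\kd(x)|^2~~\text{s.t.}~~L_fh(x,u)\ge-\alpha(h(x))
\end{equation}
is feasible wherever $h(x)\ge0$. Here $\kd:\R^n\to\Ub$ is the desired controller.

Our safe set is
\begin{equation}
\hat\Sc=\{x~|~\hat h(x)\ge0\},\quad \hat h(x)\triangleq\min_{1\le i\le N}h_i(x),
\end{equation}
with active indices $\Ac(x)\triangleq\{i~|~h_i(x)=\hat h(x)\}$. For $\theta>0$, the soft-min and its weights are
\begin{equation}
\label{eq:softmin}
\tilde h_\theta\triangleq-\frac1\theta\log\sum_{i=1}^N\exp(-\theta h_i),\quad
w_i\triangleq\exp\big(\theta(\tilde h_\theta-h_i)\big).
\end{equation}
They satisfy $\tilde h_\theta\le\hat h$, $\sum_iw_i=1$ and $\nabla\tilde h_\theta=\sum_iw_i\nabla h_i$.

\subsection{Backup Control Barrier Functions}
\label{subsec:backup}

The BCBF method starts from a constraint set $\Sc=\{h\ge0\}$, a backup set $\{\hb\ge0\}\subseteq\Sc$, and a controller $k_{\rm b}:\R^n\to\Ub$ that keeps the backup set invariant. Let $\phi$ be the flow of $\Fb(x)\triangleq f(x,k_{\rm b}(x))$. Fix a horizon $T=(N-1)\Delta\tau$ and times $\tau_i=(i-1)\Delta\tau$. The constraints are $h(\phi(x,\tau_i))\ge0$ for $i<N$ and $\hb(\phi(x,T))\ge0$.

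\section{Main Results}
\label{sec:main}

\subsection{Problem Formulation}

\begin{assumption}[Bounded data]
\label{ass:data}
On $\R^n\times\Ub$ we have $|f|\le M$ and $|g|\le M$, and the maps $f(\cdot,u)$ and $g$ are $L$-Lipschitz. Each $h_i$ is $C^1$, $|\nabla h_i|\le G$, and $\nabla h_i$ is $\Lambda$-Lipschitz.
\end{assumption}

We put $\kappa\triangleq GLM+\Lambda M^2$. The data are \emph{normalized} if $G=\Lambda=L=M=1$ and $\Ub$ has diameter at most one. Rescaling the input, the constraints and time always achieves this. For compact $\hat\Sc$ and $C^2$ data, Assumption~\ref{ass:data} holds after a modification away from $\hat\Sc$.

\begin{assumption}[Margin]
\label{ass:margin}
There are $r,\varepsilon>0$ such that at every point $x$ of the tube $\{0\le\hat h\le\varepsilon\}$ some $u\in\Ub$ satisfies
\begin{equation}
L_fh_i(x,u)\ge r,\quad\forall i\in\Ac(x).
\end{equation}
\end{assumption}

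Nothing is assumed about nearly active constraints, or about how $u$ depends on $x$. Suppose, as in \cite{alan}, that $\hat\Sc$ is compact and a continuous controller makes all active Lie derivatives positive on $\partial\hat\Sc=\{\hat h=0\}$. Then Assumption~\ref{ass:margin} holds for some $r,\varepsilon$, because an index that is active along a convergent sequence is active at its limit.

\begin{definition}[Tolerance]
A map $k:\R^n\to\Ub$ \emph{tolerates $(e,\eta)$ from} a set $X_0$ if every absolutely continuous solution of
\begin{equation}
\label{eq:noisy}
\dot x(s)=f\big(x(s),k(\hat x(s))\big)+q(s),\quad x(0)\in X_0,
\end{equation}
with $|\hat x(s)-x(s)|\le e$ and $|q(s)|\le\eta$ remains in $\hat\Sc$. Here $\hat x$ is the measurement and $q$ is a disturbance.
\end{definition}

\noindent{\bf Problem:} In terms of $r$ and $\varepsilon$, find how large $\theta$ must be, how small the Lipschitz constant of a safe feedback can be, and how large an error $e$ can be tolerated.

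All our positive results use the next lemma, which turns the margin into a gain over a finite step. It is a quantitative form of the Euler approximation used in set invariance theory \cite{blanchini}.

\begin{lemma}
\label{lem:step}
Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold. Suppose $0\le a\le\hat h(x)$, $t>0$, $GLMt\le r$ and $a+rt\le\varepsilon$. Then some $\bar u\in\Ub$ satisfies
\begin{equation}
\hat h\big(x+tf(x,\bar u)\big)\ge a+rt-\tfrac12GLMt^2.
\end{equation}
\end{lemma}

\begin{proof}
Fix $r'\in[r/2,r)$ and define the continuous functions
\[
V(s)=\max_{u\in\Ub}\hat h(x+sf(x,u)),\quad \psi(s)=a+r's-\tfrac12GLMs^2 .
\]
Note that $0\le\psi\le\varepsilon$ on $[0,t]$. Let $s_0\le t$ be maximal such that $V\ge\psi$ on $[0,s_0]$, and suppose $s_0<t$. Then $V(s_0)=\psi(s_0)$, so a maximizing point $z=x+s_0f(x,u_0)$ lies in the tube.

Let $u_1$ be given by Assumption~\ref{ass:margin} at $z$. Since $|z-x|\le Ms_0$,
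\[
\nabla^\top h_i(z)f(x,u_1)\ge r-GLMs_0>\psi'(s_0),\quad i\in\Ac(z).
\]
For $\sigma>0$ we have $z+\sigma f(x,u_1)=x+(s_0+\sigma)f(x,u)$, where $u$ is a convex combination of $u_0$ and $u_1$. Hence $V(s_0+\sigma)>\psi(s_0+\sigma)$ for all small $\sigma>0$, a contradiction. Thus $V(t)\ge\psi(t)$, and we let $r'\to r$.
\end{proof}

\subsection{The Soft-Min Threshold}

\begin{theorem}[$\tilde h_\theta$ is a CBF]
\label{theo:softmin}
Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold, and put
\begin{equation}
\label{eq:theta}
\theta^*=2\log N\cdot\max\Big\{\frac{\kappa}{r^2},\frac1\varepsilon\Big\},\quad
\gamma=\max\Big\{\frac\kappa r,\frac r\varepsilon\Big\}.
\end{equation}
For every $\theta>0$ and $x\in\hat\Sc$, some $u\in\Ub$ satisfies
\begin{equation}
\label{eq:softcbf}
L_f\tilde h_\theta(x,u)\ge-\gamma\tilde h_\theta(x)+\frac r2\Big(1-\frac{\theta^*}{\theta}\Big).
\end{equation}
In particular, for $\theta>\theta^*$ the soft-min is a CBF with $\alpha(a)=\gamma a$, and $0$ is a regular value of it.
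\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:step} with $a=0$ and $t=1/\gamma$. By Taylor's inequality, for every $i$,
\[
h_i(x)+tL_fh_i(x,\bar u)\ge rt-\tfrac12\kappa t^2\ge\tfrac12rt .
\]
Multiply by $w_i$ and sum over $i$. By \eqref{eq:softmin},
\[
\sum_iw_ih_i=\tilde h_\theta-\frac1\theta\sum_iw_i\log w_i\le\tilde h_\theta+\frac{\log N}\theta .
\]
Since $\log N=\theta^*rt/2$, this gives \eqref{eq:softcbf}.
\end{proof}

\begin{remark}
The threshold in \cite[Thm.~3]{alan} requires a positive lower bound on $h_j-\hat h$ for inactive $j$ throughout the tube. By continuity, there is no such bound near a point where the active set changes. Formula \eqref{eq:theta} does not use one. Under Assumption~\ref{ass:data} it also gives an ordinary CBF on unbounded sets.
\end{remark}

To test \eqref{eq:theta}, let $N\ge7$, $r\in(0,1/4]$, $\beta\in(0,1]$, and consider
\begin{equation}
\label{eq:graze}
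\begin{gathered}
\dot x=(\beta u_1,\,1,\,ru_2),\quad\Ub=[-1,1]^2,\\
h_{1,2}=x_3\pm x_1,\quad h_i=x_3+\sqrt{1+x_2^2}-1~~(i\ge3).
\end{gathered}
\end{equation}
Assumption~\ref{ass:data} holds with $L=0$ and $\kappa=1+\beta^2+r^2$. An index $i\ge3$ is active only where $x_2=0$. So $u=(0,1)$ verifies Assumption~\ref{ass:margin} for every $\varepsilon$.

\begin{theorem}[Limits of the soft-min]
\label{theo:softlower}
If $\tilde h_\theta$ is a CBF for \eqref{eq:graze}, then for all $\lambda\in(r,1)$,
\begin{equation}
\label{eq:thetalower}
\theta>\frac{2(\lambda^2-r^2)}{r^2}\log\frac{(1-\lambda)(N-2)}2 .
\end{equation}
If also $\beta=1$ and $\kd\equiv(0,-1)$, then for any $\alpha$ the filter \eqref{eq:qp} with $h=\tilde h_\theta$ has Lipschitz constant at least $\frac1{16}r^{-3}\log\frac{N-2}4$ on $\{\tilde h_\theta=0\}$.
\end{theorem}

\begin{proof}
The set $\{\tilde h_\theta=0\}$ is a graph over $(x_1,x_2)$ and is $1$-Lipschitz in $x_1$. Take its point with $x_1=0$ and $x_2=-r/\sqrt{\lambda^2-r^2}$. With $W=\sum_{i\ge3}w_i$, we have there
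\[
\max_uL_f\tilde h_\theta=r-\frac{Wr}\lambda,\qquad
\frac{1-W}W\le\frac{2\exp(\theta x_2^2/2)}{N-2}.
\]
If \eqref{eq:thetalower} fails, the last fraction is at most $1-\lambda$. Then $W>\lambda$, and \eqref{eq:qp} is infeasible at this point.

For the second claim, let $x_2\to\infty$ on the graph. The constraint in \eqref{eq:qp} tends to $-u_1\tanh(\theta x_1)+ru_2\ge0$. The filter output therefore tends to $(0,0)$ if $x_1=0$, and to $(-\frac12,-\frac12)$ if $\tanh(\theta x_1)=r$. These two points of the graph are at most $2\sqrt2\,r/\theta$ apart, so the Lipschitz constant is at least $\theta/(6r)$. Now use \eqref{eq:thetalower} with $\lambda=1/2$.
\end{proof}

Take $\lambda=1-1/\log N$ and a large $\varepsilon$. The ratio of the right side of \eqref{eq:thetalower} to $\theta^*$ then tends to one as $N\to\infty$ and $r,\beta\to0$.

\subsection{A Look-Ahead Filter}

In this part the data are normalized, $r\le1$, $\varepsilon\ge r^2$, and $\kd$ is $L_{\rm des}$-Lipschitz. If $\varepsilon<r^2$, one can replace $r$ by $\sqrt\varepsilon$. Fix
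\begin{equation}
t=r/24,\qquad\nu=rt/4=r^2/96,\qquad\mu\in(0,1/12],
\end{equation}
and let $\varphi\triangleq\min\{\hat h,4\mu\}$. We define $k_\mu(x)$ as the $u$-component of the solution of
\begin{equation}
\label{eq:filter}
\max_{u\in\Ub,\,z\in\R^n}\varphi(z)-\frac{|z-x-tf(x,u)|^2}{2\mu}-\frac\nu2|u-\kd(x)|^2 .
\end{equation}
Equivalently, $k_\mu(x)$ maximizes $B(x+tf(x,u))-\frac\nu2|u-\kd(x)|^2$, where
\begin{equation}
B(x)\triangleq\max_z\Big\{\varphi(z)-\frac{|z-x|^2}{2\mu}\Big\}.
\end{equation}
The function $B$ is a Moreau--Yosida envelope. Its regularity \cite{lasry} and its use in feedback design \cite{clss} are classical. What improves the exponents here is that $B$ is evaluated one step ahead.

We record the properties of $B$ that we need. Since $\varphi$ is $1$-Lipschitz, so is $B$, and $\varphi\le B\le\varphi+\mu/2$. At a maximizer $z$, the vector $p=(z-x)/\mu$ is a convex combination of the gradients of those functions among $h_1,\dots,h_N,4\mu$ that attain $\varphi(z)$. Thus $|p|\le1$ and
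\begin{equation}
\label{eq:super}
\varphi(z')\le\varphi(z)+p^\top(z'-z)+\tfrac12|z'-z|^2,\quad\forall z'.
\end{equation}
In the definition of $B(x+y)$, insert the candidate $z$ for a lower bound and \eqref{eq:super} for an upper bound. This gives
\begin{equation}
\label{eq:twosided}
-\frac{|y|^2}{2\mu}\le B(x+y)-B(x)-p^\top y\le\frac{|y|^2}{2(1-\mu)},\quad\forall y .
\end{equation}
In particular $B\in C^1$ and $\nabla B(x)=p$.

\begin{lemma}
\label{lem:lip}
The objective in \eqref{eq:filter} is strongly concave. We have $k_\mu(x)=\kd(x)$ whenever $\hat h(x+tf(x,\kd(x)))\ge4\mu$. Moreover, $k_\mu$ is Lipschitz on $\R^n$ with constant $2/\sqrt{\mu\nu}+2L_{\rm des}$.
\end{lemma}

\begin{proof}
Use the variables $u$ and $y=z-x-tf(x,u)$. Increments satisfy $|\delta z|^2\le2|\delta y|^2+2t^2|\delta u|^2$, and $\varphi(z)-|z|^2/2$ is concave. Since $2<1/\mu$ and $2t^2<\nu$, strong concavity follows. Under the hypothesis of the second claim, the choice $u=\kd(x)$, $y=0$ attains the upper bound $4\mu$ of the objective.

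Let $(u,z)$ and $(u',z')$ be the solutions at $x$ and $x'$, and let $\delta$ denote unprimed minus primed quantities. Write $z=x+tf(x,u)+\mu p$, and likewise for $z'$. Then \eqref{eq:super} holds for $(z,p)$ and for $(z',p')$. Adding the two inequalities gives $\delta p^\top\delta z\le|\delta z|^2$. Also,
\[
\delta z=\mu\,\delta p+tg(x)\delta u+b,\qquad|b|\le(1+t)|\delta x|,
\]
with $b=\delta x+t(f(x,u')-f(x',u'))$. Because $3\mu\le1/4$ and $3t^2=\nu/2$,
\begin{align*}
t\,\delta p^\top g(x)\delta u&\le|\delta z|^2-\mu|\delta p|^2+|\delta p||b|\\
&\le\tfrac\nu2|\delta u|^2+3|b|^2-\tfrac34\mu|\delta p|^2+|\delta p||b|\\
&\le\tfrac\nu2|\delta u|^2+\tfrac{7}{12\mu}|b|^2 .
\end{align*}
Optimality of $u$ implies $\big(tg(x)^\top p-\nu(u-\kd(x))\big)^\top\delta u\ge0$. Adding the corresponding inequality for $u'$, and using $|p'|\le1$, we get
\[
\nu|\delta u|^2\le t\,\delta p^\top g(x)\delta u+(t+\nu L_{\rm des})|\delta x||\delta u| .
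\]
The last two displays give a quadratic inequality for $|\delta u|$, from which
\[
|\delta u|\le\sqrt{\tfrac7{6\mu\nu}}\,|b|+2\big(\tfrac t\nu+L_{\rm des}\big)|\delta x| .
\]
The claim follows because $2t/\nu=8/r\le1/(4\sqrt{\mu\nu})$.
\end{proof}

\begin{theorem}[Tolerance of $k_\mu$]
\label{theo:upper}
Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold with normalized data, $r\le1$ and $\varepsilon\ge r^2$. Put $\rho=\min\{\varepsilon,r\}$.

(a) For $\mu=\nu$, the filter $k_\mu$ tolerates $(r^2/250,\,r/4)$ from all of $\hat\Sc$. Its Lipschitz constant is at most $192/r^2+2L_{\rm des}$.

(b) For $\mu=\rho/12$, it tolerates $(r\sqrt\rho/70,\,r/4)$ from $\{\hat h\ge\rho/12\}$. Its Lipschitz constant is at most $70/(r\sqrt\rho)+2L_{\rm des}$.
\end{theorem}

\begin{proof}
The Lipschitz bounds follow from Lemma~\ref{lem:lip}. For the tolerances we use the following criterion. Let a set be defined by finitely many $C^1$ inequalities $c_j\ge0$ with $|\nabla c_j|\le1$. Suppose that, at its points $x$,
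\begin{equation}
\label{eq:criterion}
c_j(x)=0,~|\hat x-x|\le e_0\implies L_fc_j(x,k_\mu(\hat x))\ge r/2 .
\end{equation}
Then the set is invariant for \eqref{eq:noisy} whenever $e<e_0$ and $\eta\le r/4$. Indeed, for a short time after a solution visits a point $x$ of the set, all measurements lie within $e_0$ of $x$. By continuity, every $c_j$ that vanishes at $x$ is increasing for a short time. So there is no first exit time.

\smallskip
\noindent\textbf{1) Proof of (a).} Here $4\mu=rt$. Let $x\in\hat\Sc$ and $|\hat x-x|\le e_0\triangleq rt/10=r^2/240$, and put $u=k_\mu(\hat x)$. Take $\bar u$ from Lemma~\ref{lem:step} at $x$ with $a=0$. Optimality of $u$ and the bounds $\varphi\le B\le\varphi+\mu/2$ give
\begin{align*}
\hat h(\hat x+tf(\hat x,u))&\ge\varphi(\hat x+tf(\hat x,\bar u))-\tfrac12(\mu+\nu)\\
&\ge rt-\tfrac12t^2-(1+t)e_0-\nu .
\end{align*}
Replacing $\hat x$ by $x$ on the left costs at most $(1+t)e_0$, and linearizing $h_i$ costs at most $t^2/2$. Hence, for every $i$,
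\[
h_i(x)+tL_fh_i(x,u)\ge rt\big(1-\tfrac1{24}-\tfrac5{24}-\tfrac14\big)=\tfrac12rt .
\]
This proves \eqref{eq:criterion} for $c_i=h_i$.

\smallskip
\noindent\textbf{2) Proof of (b).} We have $\{\hat h\ge\mu\}\subseteq\{B\ge\mu\}\subseteq\hat\Sc$. It suffices to prove \eqref{eq:criterion} for $c=B-\mu$ and $e_0\triangleq\sqrt{\mu rt}/4>r\sqrt\rho/70$. We will use
\[
rt\le\mu\le r/12,\qquad e_0\le\mu/4,\qquad e_0\le t/2 .
\]
Let $B(x)=\mu$ and $|\hat x-x|\le e_0$, and let $z$ attain $B(\hat x)$. Then $|z-\hat x|\le\mu$ and $0\le\varphi(z)\le7\mu/4$. So $a\triangleq\varphi(z)$ equals $\hat h(z)$, and $a+rt\le\min\{4\mu,\varepsilon\}$.

Take $\bar u$ from Lemma~\ref{lem:step} at $z$. Using $z+tf(z,\bar u)$ as a candidate in the definition of $B$, we find
\begin{align*}
B(\hat x+tf(\hat x,\bar u))&\ge a+rt-\tfrac12t^2-\tfrac{(1+t)^2}{2\mu}|z-\hat x|^2\\
&\ge B(\hat x)+rt-\tfrac12t^2-\big(t+\tfrac12t^2\big)\mu\\
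&\ge B(\hat x)+\tfrac78rt .
\end{align*}
Put $v=f(\hat x,k_\mu(\hat x))$. The input penalty is at most $\nu/2=rt/8$, so optimality gives
\begin{equation}
\label{eq:ascent}
B(\hat x+tv)-B(\hat x)\ge\tfrac34rt .
\end{equation}
Now expand both terms about the true state $x$. Apply the upper bound in \eqref{eq:twosided} to the first term and the lower bound to the second. The terms linear in $\hat x-x$ cancel, and
\begin{align*}
\tfrac34rt&\le t\,\nabla^\top B(x)v+\frac{(e_0+t)^2}{2(1-\mu)}+\frac{e_0^2}{2\mu}\\
&\le t\,\nabla^\top B(x)v+\tfrac1{12}rt+\tfrac1{32}rt .
\end{align*}
Finally, $|f(x,k_\mu(\hat x))-v|\le e_0\le r/48$. Hence $L_fB(x,k_\mu(\hat x))\ge r/2$.
\end{proof}

\subsection{A Lower Bound for Static Feedback}

We now show that the tolerance in Theorem~\ref{theo:upper}(b) is nearly the best possible for any static feedback. In our construction, safety requires leaving a certain subspace, and the feedback must choose a direction of escape. Far away, a drift dictates this direction and gives it a large topological degree. The degree forces many curves on which the closed loop stalls. Each curve can be followed out of the safe set unless it passes through a narrow gate, and coarse measurements let only a few curves through.

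Degree obstructions to stabilization and safety are known \cite{brockett,desa}, and so is the fact that measurement errors convexify a closed loop \cite{ledyaev}. Here safe Lipschitz feedbacks do exist, and the degree limits their robustness.

\begin{theorem}[Lower bound for static feedback]
\label{theo:lower}
For each integer $d\ge4$ there are $C_d,r_d>0$ with the following property. For all $r\in(0,r_d]$ and $\varepsilon\in[r^2,1]$ there is a system on $\R^{2d+1}$ with finitely many constraints such that:

(a) Assumptions~\ref{ass:data}--\ref{ass:margin} hold, and $G,\Lambda,L,M$ and the diameter of $\Ub$ are bounded by an absolute constant.

(b) If any map $k:\R^{2d+1}\to\Ub$ tolerates $(e,\eta)$ from $\{\hat h\ge\varepsilon\}$ for some $\eta>0$, then
\begin{equation}
\label{eq:lower}
e\le C_d\,r^{-2/d}\cdot r\sqrt{\min\{\varepsilon,r\}} .
\end{equation}
\end{theorem}

\begin{proof}
Below, $c$ and $C$ are positive constants that depend only on $d$, and $P_d\ge12$ is a sufficiently large such constant. A system constructed for a larger $\varepsilon$ also serves for a smaller one. For small $r_d$ it therefore suffices to treat two cases:
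\begin{align*}
\text{\emph{thin tube:}}&\quad P_d^2r^2\le\varepsilon\le r,\quad\rho=\varepsilon;\\
\text{\emph{deep tube:}}&\quad\varepsilon=1,\quad\rho=r .
\end{align*}
In both cases put $P=\sqrt\rho/r\in[P_d,r^{-1/2}]$.

\smallskip
\noindent\textbf{1) Construction.} Let $\Phi$ be a smooth map from the unit sphere of $\R^d$ to itself such that
\begin{equation}
\label{eq:degree}
\operatorname{Lip}\Phi\le P/12,\qquad\deg\Phi\ge cP^{d-1}.
\end{equation}
Such maps are standard \cite{gromov}. One packs the sphere with disjoint caps of radius $C/P$, wraps each cap once around the target, and sends the rest to one point. Let $\Sigma$ be a finite subset of the sphere that comes within $1/P$ of every point of the sphere.

The state is $x=(y,w,z)\in\R^d\times\R^d\times\R$, and we write $\bar y=y/|y|$. For the thin tube, define
\[
R(z)=3\rho+\sqrt{1+z^2}-1,\quad I=\{(0,0)\},\quad\zeta\equiv0 .
\]
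For the deep tube, define $R(z)=z$, $I=\{0\}\times[-1,2]$ and
\[
\zeta(y,z)=\max\{0,\,2r-\operatorname{dist}((y,z),I)\}.
\]
In both cases $I$ is a subset of the $(y,z)$-space. With $\Psi(W)=W/\sqrt{1+|W|^2}$, the constraints are
\begin{equation}
\label{eq:cone}
h_\omega=R(z)-\omega^\top y+2r^2\,\Phi(\omega)^\top\Psi(w/r),\quad\omega\in\Sigma .
\end{equation}
The inputs are $u,v\in\R^d$ with $|u|,|v|\le1$, and the dynamics are
\begin{equation}
\label{eq:conedyn}
\dot y=32\min\{|w|,r\}\,v,\quad\dot w=u+D(y),\quad\dot z=\zeta(y,z).
\end{equation}
Here $D(y)=3\chi(|y|/P)\Phi(\bar y)$, where $\chi$ is a fixed smooth function with values in $[0,1]$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. By \eqref{eq:degree}, the Lipschitz constant of $D$ is bounded by an absolute constant. The other bounds in Assumption~\ref{ass:data} are immediate from \eqref{eq:cone} and \eqref{eq:conedyn}.

\smallskip
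\noindent\textbf{2) The margin.} First let $|y|\ge\rho$, and let $\omega$ be active. Compare $h_\omega$ with the constraint whose index is nearest to $\bar y$. Since $\omega^\top y=|y|(1-|\omega-\bar y|^2/2)$, we obtain
\[
|\omega-\bar y|^2\le P^{-2}+8r^2/|y|\le9P^{-2}.
\]
Hence $\omega^\top\bar y\ge1/2$ and $\Phi(\omega)^\top\Phi(\bar y)\ge3/4$.

Choose $u=\Phi(\bar y)$ and $v=-\bar y$. Then $\dot w=a\Phi(\bar y)$ with $a\in[1,4]$. Put $\ell=\min\{|w|,r\}$. The Jacobian $\Psi'(W)$ is symmetric with eigenvalues in $[(1+|W|^2)^{-3/2},1]$, so $|\Psi'(w/r)-\mathrm{Id}|\le2\ell/r$. Since $R'(z)\dot z\ge0$,
\[
\dot h_\omega\ge16\ell+2ra\big(\tfrac34-2\ell/r\big)\ge r .
\]

It remains to treat points of the tube with $|y|<\rho$. The thin tube has none, because $|y|<\rho$ implies $\hat h\ge2\rho-2r^2>\varepsilon$. In the deep tube, such points have $z\in[-1,2]$, so $u=v=0$ gives $\dot h_\omega=\zeta\ge r$. This proves (a).

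\smallskip
\noindent\textbf{3) Many stalling arcs.} Let $k=(k_u,k_v)$ be as in (b). The right side of \eqref{eq:lower} is below one for small $r$, so we may assume $0<e\le1$.

Triangulate the $(y,z)$-space by subdividing a cubic grid in the standard way, with simplices of diameter $e/2$. Take a box $Q=[-A,A]^d\times[0,Z]$ made of grid cubes, with $A\ge2P$ and $R(Z)\ge\sqrt d\,A+1$. We identify $\xi=(y,z)$ with the state $(y,0,z)$. Then $\hat h\ge1\ge\varepsilon$ on the top face of $Q$.

Let $\xi_j$ be the vertices in $Q$, and let $\lambda_j(\xi)$ be the barycentric coordinates. Define
\begin{equation}
F(\xi)=D(y)+\sum_j\lambda_j(\xi)\,k_u(\xi_j)\in\R^d .
\end{equation}
This map is continuous on $Q$ and smooth on each simplex. By Sard's theorem, there is a vector $q_0$ with $|q_0|<\min\{1,\eta/2\}$ that is a regular value of $F$ on every simplex of every dimension.

The set $F^{-1}(q_0)$ then misses all simplices of dimension below $d$. It meets each $(d+1)$-simplex in smooth curves that are transverse to the facets. So it is a finite disjoint union of piecewise smooth loops and arcs, and the arcs end on $\partial Q$.

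On the lateral faces of $Q$ we have $|F-q_0-3\Phi(\bar y)|<2$. Thus no arc ends there, and the degree of $F$ on the top face at the value $q_0$ equals $\deg\Phi$. This degree is the signed count of arc ends on the top face. An arc with both ends on that face contributes two opposite signs \cite[\S5]{milnor}. Therefore at least $\deg\Phi$ arcs join the top face to the bottom face.

\smallskip
\noindent\textbf{4) Each such arc meets the gate.} Define the gate as $\Gamma=\{\xi~|~\operatorname{dist}(\xi,I)\le4\rho\}$, and suppose that a top-to-bottom arc avoids it. At its bottom end we have $z=0$ and $|y|>4\rho$, so
\[
\hat h\le3\rho-\big(1-\tfrac12P^{-2}\big)|y|<0 .
\]
Traverse the arc from the top as $\xi(s)=(y(s),z(s))$, at speed $\eta/2$. Along the arc, $w=0$, $\zeta=0$ and $F=q_0$. So $\bar x(s)=(y(s),0,z(s))$ solves \eqref{eq:conedyn} with the averaged input $\sum_j\lambda_j(\xi(s))k(\xi_j)$ and the added disturbance $q=(\dot y,-q_0,\dot z)$. Note that $|q|\le\eta$.

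We realize this average by measurement errors. Partition the finite time interval into short intervals $J$. Within each $J$, present every vertex $\xi_j$ as the measurement for the duration $\int_J\lambda_j(\xi(s))\,ds$, and keep the same $q$. As the partition is refined, the resulting piecewise constant inputs converge weakly to the averaged input. Since $f$ is Lipschitz in the state and affine in the input, the solutions converge uniformly to $\bar x$.

A vertex with $\lambda_j(\xi(s))>0$ lies within $e/2$ of $\bar x(s)$. For a fine partition, all measurement errors are therefore at most $e$, while the solution starts in $\{\hat h\ge\varepsilon\}$ and ends outside $\hat\Sc$. This contradicts the choice of $k$.

\smallskip
\noindent\textbf{5) Counting.} On a simplex that meets $\Gamma$ we have $|y|\le5<P$, so $D=0$ and $F$ is affine. The part of $F^{-1}(q_0)$ in that simplex is convex, and hence belongs to at most one arc. By steps 3 and 4, $\deg\Phi$ is at most the number of simplices that meet $\Gamma$.

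For the thin tube this reads $cP^{d-1}\le C(1+\rho/e)^{d+1}$. As $P_d$ is large, it forces $e\le\rho$, and then
\[
e\le C\rho P^{-\frac{d-1}{d+1}}=Cr\sqrt\rho\,P^{\frac2{d+1}}\le Cr\sqrt\rho\;r^{-\frac1{d+1}} .
\]
For the deep tube it reads $cr^{-(d-1)/2}\le C(1+r/e)^d/e$. As $d\ge4$ and $r$ is small, it forces $e\le r$, and then
\[
e\le Cr^{\frac{3d-1}{2(d+1)}}=Cr\sqrt\rho\;r^{-\frac2{d+1}} .
\]
Both bounds imply \eqref{eq:lower}.
\end{proof}

The obstruction depends on the feedback being static. Periodic replanning, a classical device (cf.\ \cite{clocks}), avoids it.

\begin{proposition}[Controllers with memory]
\label{prop:memory}
Let Assumptions~\ref{ass:data}--\ref{ass:margin} hold with normalized data, and put $\rho=\min\{\varepsilon,r\}$. A controller that takes one measurement per unit time and then follows a stored input can keep all solutions from $\{\hat h\ge\varepsilon\}$ in $\hat\Sc$ for $e=\eta=\rho/14$.
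\end{proposition}

\begin{proof}
Suppose $\hat h(x)\ge\varepsilon/2$ at a measurement time, which we call $s=0$. Then $\hat h(\hat x)\ge a\triangleq\varepsilon/2-e\ge0$. Build Euler polygons from $\hat x$ by applying Lemma~\ref{lem:step} repeatedly with step $t$, lowering the level to $\varepsilon-rt$ whenever it exceeds this value. As $t\to0$, a subsequence converges to a trajectory $\bar x$ of \eqref{eq:system} \cite[Ch.~4]{clarke}, and $\hat h(\bar x(s))\ge\min\{a+rs,\varepsilon\}$.

Apply the input of $\bar x$ on $[0,1]$. Gronwall's inequality gives $|x(s)-\bar x(s)|\le3(e+\eta)=3\rho/7$. Hence $\hat h(x(s))\ge0$ on $[0,1]$ and $\hat h(x(1))\ge\varepsilon/2$. Induction completes the proof.
\end{proof}

\begin{remark}
For $\varepsilon=1$, $d\ge5$ and small $r$, Theorem~\ref{theo:lower} and Proposition~\ref{prop:memory} separate static feedback from feedback with memory by a power of $r$. The presence of several constraints is also essential. For $N=1$ and normalized data, $L_fh_1(\cdot,u)$ is $2$-Lipschitz. A maximizer of $L_fh_1(\hat x,\cdot)$ then satisfies \eqref{eq:criterion} with $e_0=r/8$.
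\end{remark}

\section{Connection to the BCBF Framework}
\label{sec:backup}

The sampled constraints of Section~\ref{subsec:backup} need not have a margin, because a backup trajectory can graze $\partial\Sc$. In \cite{alan}, grazing is excluded by a transversality assumption. We instead create a margin by a tightening that grows along the horizon, as is common in predictive control \cite{wabersich}.

Let $f$ satisfy Assumption~\ref{ass:data}, and let $\Fb,h,\hb$ be $C^2$ with bounded first and second derivatives. Choose $\kappa_0\ge0$ with $L_{\Fb}^2h\le\kappa_0$, put $\sigma=r+\kappa_0\Delta\tau/2$, and define
\begin{equation}
\label{eq:tight}
h_i(x)=\begin{cases}h(\phi(x,\tau_i))-\sigma\tau_i,&i<N,\\ \hb(\phi(x,T)),&i=N.\end{cases}
\end{equation}
Since $h_1=h$, we have $\hat\Sc\subseteq\Sc$. The set $\hat\Sc$ contains every state whose backup trajectory keeps $h\ge\sigma T$ on $[0,T]$ and ends in the backup set.

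\begin{corollary}
Suppose that $L_{\Fb}\hb\ge r$ on $\{0\le\hb\le\varepsilon\}$ and that $h\ge\hb+\sigma T$ on $\{\hb\ge0\}$. Then \eqref{eq:tight} satisfies Assumptions~\ref{ass:data}--\ref{ass:margin}, with $G$ and $\Lambda$ independent of $N$ for fixed $T$. Hence Theorem~\ref{theo:softmin} and, after normalization, Theorem~\ref{theo:upper} apply. The backup set need not be compact.
\end{corollary}

\begin{proof}
The variational equations bound the first two derivatives of $\phi(\cdot,\tau)$ uniformly for $\tau\in[0,T]$. This gives Assumption~\ref{ass:data}.

Let $x$ lie in the tube and take $u=k_{\rm b}(x)$. If $N$ is active, then $L_{\Fb}h_N(x)=L_{\Fb}\hb(\phi(x,T))\ge r$.

Let $i<N$ be active, and put $\psi(\tau)=h(\phi(x,\tau))-\sigma\tau$. Then $\psi(\tau_{i+1})\ge h_{i+1}(x)\ge h_i(x)=\psi(\tau_i)$. For $i+1=N$, the first of these inequalities uses $h\ge\hb+\sigma T$. By Taylor's inequality,
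\[
0\le\psi(\tau_{i+1})-\psi(\tau_i)\le\Delta\tau\big(L_{\Fb}h_i(x)-\sigma\big)+\tfrac12\kappa_0\Delta\tau^2 .
\]
Thus $L_{\Fb}h_i(x)\ge r$.
\end{proof}

\section{Example}
\label{sec:example}

We finish with a polyhedron which shows that both exponents in Theorem~\ref{theo:upper}(a) are optimal. For $r\in(0,1/3]$, consider
\begin{equation}
\label{eq:ex}
\begin{gathered}
\dot x_1=3ru,\quad\dot x_2=-1,\quad\dot x_3=r-\operatorname{sat}(x_2),\quad|u|\le1,\\
h_{1,2}=x_3\pm x_1,\quad h_3=x_3-3rx_2,\quad h_4=3r-x_2 .
\end{gathered}
\end{equation}
The saturation to $[-1,1]$ only serves to make $f$ bounded. Assumption~\ref{ass:data} holds with absolute constants.

\noindent\textbf{Margin.} Where $x_2\le0$, the input $u=0$ increases all four constraints at rate at least $r$. At the other points of $\hat\Sc$ we have $0<x_2\le3r$, so $\dot h_3=4r-x_2\ge r$ and $\dot h_4=1$. There $h_1$ and $h_2$ cannot both be active, because $h_3<(h_1+h_2)/2$. A suitable input $u=\pm1$ increases the active one at rate $4r-x_2\ge r$. So Assumption~\ref{ass:margin} holds for every $\varepsilon$.

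\begin{theorem}[Cost of keeping the whole set]
\label{theo:lossless}
For \eqref{eq:ex}, every Lipschitz feedback that keeps $\hat\Sc$ invariant has Lipschitz constant at least $2/(27r^2)$. No well-posed controller, with or without memory, keeps $\hat\Sc$ invariant under measurement errors of size $9r^2$.
\end{theorem}

\begin{proof}
The points $x^\pm=(\pm9r^2,3r,9r^2)$ lie in $\hat\Sc$, and $h_1(x^-)=h_2(x^+)=0$. At $x^-$ we have $\dot h_1=-2r+3ru$, so invariance requires $u\ge2/3$. At $x^+$ it likewise requires $u\le-2/3$. The two points are $18r^2$ apart, which proves the first claim.

For the second claim, run the controller from the midpoint of $x^\pm$ with exact measurements, and call the solution $x(s)$. The right side of \eqref{eq:ex} does not depend on $x_1$. So the same measurements and inputs also produce the solutions $x^\pm(s)=x(s)\pm(9r^2,0,0)$, with measurement error $9r^2$. The sum
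\[
h_1(x^-(s))+h_2(x^+(s))=2x_3(s)-18r^2
\]
vanishes at $s=0$ and has derivative $-4r$ there. Hence one of the two solutions leaves $\hat\Sc$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

For control-affine systems with bounded data and margin $r$ on a tube of fixed depth, we have determined three worst-case laws. The soft-min needs a parameter of order $r^{-2}\log N$. Keeping the entire safe set invariant needs a Lipschitz constant of order $r^{-2}$ and measurements accurate to order $r^2$. If the tube may be given up, the best dimension-independent exponent for the error tolerated by disturbance-robust static feedback is $3/2$. The filter \eqref{eq:filter} attains the last two laws, with different values of $\mu$.

Two questions remain open. In a fixed dimension, Theorems~\ref{theo:upper}(b) and~\ref{theo:lower} differ by a factor of order $r^{-2/d}$, and we do not know the exact exponent. Also, when part of the safe set is given up, we have only an upper bound on the best Lipschitz constant.

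\begin{thebibliography}{99}

\bibitem{ames} A. D. Ames, S. Coogan, M. Egerstedt, G. Notomista, K. Sreenath, and P. Tabuada, ``Control barrier functions: Theory and applications,'' in \emph{Proc. European Control Conf.}, 2019.

\bibitem{gurriet} T. Gurriet, M. Mote, A. Singletary, P. Nilsson, E. Feron, and A. D. Ames, ``A scalable safety critical control framework for nonlinear systems,'' \emph{IEEE Access}, vol. 8, 2020.

\bibitem{chen} Y. Chen, M. Jankovic, M. Santillo, and A. D. Ames, ``Backup control barrier functions: Formulation and comparative study,'' arXiv:2104.11332, 2021.

\bibitem{molnar} T. G. Molnar and A. D. Ames, ``Composing control barrier functions for complex safety specifications,'' arXiv:2309.06647, 2023.

\bibitem{rabiee} P. Rabiee and J. B. Hoagg, ``Soft-minimum and soft-maximum barrier functions for safety with actuation constraints,'' arXiv:2305.10620, 2023.

\bibitem{alan} A. Alan and B. De Schutter, ``Uniform feasibility for smoothed backup control barrier functions,'' arXiv:2511.13499, 2025.

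\bibitem{mestres} P. Mestres and J. Cort\'es, ``Converse theorems for certificates of safety and stability,'' arXiv:2406.14823, 2024.

\bibitem{cls} F. H. Clarke, Yu. S. Ledyaev, and R. J. Stern, ``Complements, approximations, smoothings and invariance properties,'' \emph{J. Convex Anal.}, vol. 4, 1997.

\bibitem{cohen} M. H. Cohen, P. Ong, P. Mestres, and A. D. Ames, ``Safety filtering with an infinite number of constraints,'' arXiv:2604.15477, 2026.

\bibitem{ong} P. Ong, D. E. J. van Wijk, M. de Sa, J. W. Burdick, and A. D. Ames, ``SafeSpace: Aggregating safe sets from backup control barrier functions under input constraints,'' arXiv:2604.03536, 2026.

\bibitem{regularity} P. Mestres, A. Allibhoy, and J. Cort\'es, ``Regularity properties of optimization-based controllers,'' \emph{European J. Control}, vol. 81, 2025.

\bibitem{dean} S. Dean, A. J. Taylor, R. K. Cosner, B. Recht, and A. D. Ames, ``Guaranteeing safety of learned perception modules via measurement-robust control barrier functions,'' in \emph{Proc. Conf. Robot Learning}, 2020.

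\bibitem{ledyaev} Yu. S. Ledyaev and E. D. Sontag, ``A Lyapunov characterization of robust stabilization,'' \emph{Nonlinear Anal.}, vol. 37, 1999.

\bibitem{clocks} E. D. Sontag, ``Clocks and insensitivity to small measurement errors,'' \emph{ESAIM Control Optim. Calc. Var.}, vol. 4, 1999.

\bibitem{blanchini} F. Blanchini, ``Set invariance in control,'' \emph{Automatica}, vol. 35, 1999.

\bibitem{lasry} J.-M. Lasry and P.-L. Lions, ``A remark on regularization in Hilbert spaces,'' \emph{Israel J. Math.}, vol. 55, 1986.

\bibitem{clss} F. H. Clarke, Yu. S. Ledyaev, E. D. Sontag, and A. I. Subbotin, ``Asymptotic controllability implies feedback stabilization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, 1997.

\bibitem{brockett} R. W. Brockett, ``Asymptotic stability and feedback stabilization,'' in \emph{Differential Geometric Control Theory}. Birkh\"auser, 1983.

\bibitem{desa} M. de Sa and A. D. Ames, ``Topological obstructions to the existence of control barrier functions,'' arXiv:2603.18422, 2026.

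\bibitem{gromov} M. Gromov, ``Homotopical effects of dilatation,'' \emph{J. Differential Geom.}, vol. 13, 1978.

\bibitem{milnor} J. Milnor, \emph{Topology from the Differentiable Viewpoint}. Univ. Press of Virginia, 1965.

\bibitem{clarke} F. H. Clarke, Yu. S. Ledyaev, R. J. Stern, and P. R. Wolenski, \emph{Nonsmooth Analysis and Control Theory}. Springer, 1998.

\bibitem{wabersich} K. P. Wabersich and M. N. Zeilinger, ``Predictive control barrier functions: Enhanced safety mechanisms for learning-based control,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.

\end{thebibliography}

\end{document}
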